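\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[letterpaper]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{ass}{Assumption}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\centerline{\Large\bf Nearly Unbiased Estimation with Many Weak Instruments}
\medskip
\centerline{Claude. Autonomous unpublished manuscript}
\medskip
\centerline{\bf Abstract}
\smallskip

\noindent{\small In a linear IV model with $K$ instruments, consistent estimation is impossible when the concentration parameter $\mu^2$ is of order $\sqrt K$. We show that nearly unbiased estimation remains possible, with no restriction on first-stage signs. For a regressor scaled to $[-1,1]$ and a linear first stage, we construct a leave-one-out estimator whose relative bias is at most $e^{-\mu^2/28}$. The bound holds for every sample size and number of instruments, with heteroscedastic errors of unknown distribution. The estimator has bounded mean absolute error under many weak instruments and is equivalent to JIVE under strong identification. Its exponential rate of bias is optimal. In balanced designs, asymptotically unbiased estimation is possible if and only if $\mu^2\to\infty$ and $\mu^2/\sqrt K$ stays away from zero.}
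\smallskip

\noindent\texttt{Key words:} many instruments, weak identification, finite-sample bias, jackknife.
\smallskip

\noindent\texttt{JEL classification codes:} C13, C26, C36.

\section{Introduction}

Studies that use judge assignments, or interactions of quarter of birth with state and year of birth, may have hundreds of instruments. Mikusheva and Sun (2022), henceforth MS, show that the strength of such a design is measured by $\mu^2/\sqrt K$, where $\mu^2$ is a jackknifed concentration parameter and $K$ is the number of instruments. When this ratio is bounded, no estimator is consistent. MS supply a pre-test for this situation and a confidence set that remains valid in it. A researcher whose instruments fail the pre-test is left without a point estimate.

This paper asks whether an estimator can still be centered at the truth. With a few weak instruments the answer is no (Hirano and Porter, 2015), unless a first-stage sign is known (Andrews and Armstrong, 2017). The latter authors name judge designs as a case their method does not cover, since one would have to know which judges are strict. We show that with many weak instruments the answer is yes, and no such knowledge is needed.

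Our first result is an estimator whose exact bias is exponentially small in $\mu^2$. The bound does not involve $K$, the degree of endogeneity, or the error variances. Under weak identification in the sense of MS, the bias is therefore exponentially small in $\sqrt K$, although the estimator is inconsistent. The estimator uses no variance estimate.

Second, the estimator is well behaved in other respects. Its mean absolute error is $O(\sqrt{K+\mu^2}/\mu^2)$. Under strong identification it is asymptotically equivalent to the jackknife IV estimator (JIVE). Under weak identification its limit is a weighted combination of the JIVE limit and a constant, with a weight determined by the limit of the MS pre-test statistic.

Third, we prove matching impossibility results. No estimator with bounded mean absolute error improves on the exponential rate of bias, and asymptotic unbiasedness is impossible when $\mu^2/\sqrt K\to0$. As $K\to\infty$ there are thus three regimes. If $\mu^2/\sqrt K\to\infty$, both consistency and asymptotic unbiasedness are attainable. If the ratio has a positive finite limit, only the second is. If it tends to zero, neither is.

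These results have two limitations relative to MS. Our statements about absolute error and limit distributions assume a bounded endogenous regressor, such as a binary treatment or years of schooling. Controls must be removed in a way that keeps observations independent.

{\bf Relation to the Literature.} The closest paper is Andrews and Armstrong (2017). They use the unbiased estimator of the reciprocal of a positive normal mean (Voinov and Nikulin, 1993) to obtain exact unbiasedness under a sign restriction, normality and known covariance. With unknown errors and fixed $K$ they obtain a correctly centered limit distribution, and note that this does not imply convergence of the mean. Yap (2023) observes that the JIVE limit in MS has the form of a just-identified problem, and Yap (2024) notes that the mean of the jackknife denominator is non-negative. Together these papers suggest the limit in our Theorem \ref{thm:limit}(a), which is the Andrews--Armstrong formula. They do not give control of the actual bias, since that formula has no moment of order above one even under exact normality.

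The theory of JIVE (Angrist et al., 1999; Chao et al., 2012) and of the heteroscedasticity-robust Fuller estimator (Hausman et al., 2012) gives correct centering when $\mu^2/\sqrt K\to\infty$. Other bias reductions include Chao and Swanson (2007), Harding et al.\ (2015) and Spiess (2017). To our knowledge, no earlier estimator has been shown to have vanishing bias when $\mu^2/\sqrt K$ is bounded and signs are unknown, and the optimal rate of bias has not been determined.

We borrow several tools. Averaging over added noise also appears in Andrews and Armstrong (2017). The sign flip that generates our noise is from Azzalini (1985). Products of independent observations are a familiar way to estimate reciprocals of means in simulation (Moka et al., 2019). Our main inequality applies the Brascamp--Lieb inequality to a subspace, as Ball (1989) does for sections of a cube.

Section \ref{sec:practice} describes the procedure. Section \ref{sec:lower} gives the model and the impossibility results. Section \ref{sec:est} derives the estimator and its finite-sample properties, Section \ref{sec:limit} compares it with JIVE, and Section \ref{sec:concl} concludes. Proofs are in the Appendix.

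\section{Point Estimation: Empirical Practice}\label{sec:practice}

Let $Y_i$ be the outcome and $X_i$ the endogenous regressor, in units such that $|X_i|\le1$. Let $P$ be the projection on the $K$ instruments. With $f_K$ the $\chi^2_K$ density, define
\begin{equation}\label{eq:J}
J(q)=\frac{\mathbb P\{\chi^2_K>q\}}{2qf_K(q)}=\frac12\int_0^\infty(1+r)^{K/2-1}e^{-rq/2}\,dr .
\end{equation}
The procedure has three steps.
\begin{enumerate}
\item Independently for each $i$, draw $z_i\sim\mathcal N(0,1)$. Set $g_i=z_i$ with probability $\{1+X_i\sin(z_i/2)\}/2$, and $g_i=-z_i$ otherwise.
\item Regress $g$ on the instruments to get the fitted values $Pg$, and compute
\begin{equation}\label{eq:b}
b=J(g'Pg)\sum_{i=1}^N c_i\,(Pg)_i\,Y_i,\qquad c_i=\frac{\cos(g_i/2)}{2\{1+X_i\sin(g_i/2)\}}.
\end{equation}
\item Repeat $R$ times and report the average $\widehat\beta_R$ of the values of $b$.
\end{enumerate}
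The bias of $\widehat\beta_R$ is the same for every $R\ge1$. For a given sample, $\widehat\beta_R$ converges as $R\to\infty$ to a non-randomized estimator $\widehat\beta$. The two have the same limit distribution whenever $R$ grows with the sample size, at any rate. The estimate can be reported together with the jackknife AR confidence set of MS, whatever the outcome of the pre-test.

Partialling out controls makes observations dependent, which would invalidate our exact results. An intercept or discrete controls can be removed by pairing observations that have the same control values and taking half the difference within each pair. If the pairing depends only on instruments and controls, our results apply to the differenced sample, with its own $P$ and $\mu^2$. Pairing discards some information, and we do not study the efficient treatment of controls.

\section{Unbiasedness with Many Instruments}\label{sec:lower}

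We use the model of MS,
\begin{equation}\label{eq:model}
Y_i=\beta X_i+e_i,\qquad X_i=\Pi_i+v_i,\qquad i=1,\dots,N.
\end{equation}
The $N\times K$ matrix of instruments $Z$ is fixed and has rank $K<N$. The $\Pi_i$ are constants. The pairs $(e_i,v_i)$ are independent and have mean zero, and their distributions may vary with $i$. The first stage is linear if $\Pi=Z\pi$ for some $\pi$. Let $P=Z(Z'Z)^{-1}Z'$ and $M=I-P$, and let $A$ be $P$ with its diagonal set to zero. The MS measure of information is
\begin{equation}\label{eq:mu}
\mu^2=\Pi'A\Pi=\sum_iM_{ii}\Pi_i^2-\Pi'M\Pi .
\end{equation}

\begin{ass}\label{a:design}
There is a constant $\delta<1$ with $P_{ii}\le\delta$ for all $i$.
\end{ass}

\begin{ass}\label{a:bounded}
There are constants $\eta\in(0,1]$ and $\sigma$ with $|X_i|\le1$, $|\Pi_i|\le1-\eta$ and $\E e_i^2\le\sigma^2$ for all $i$.
\end{ass}

For given $Z$, let $\mathcal P(\lambda)$ be the class of distributions that satisfy (\ref{eq:model}) with a linear first stage, $|\beta|\le1$, $\mu^2\ge\lambda$, and Assumption \ref{a:bounded} with $\eta=1/2$ and $\sigma=2$. The class is symmetric in the sign of $\pi$. We always take $\lambda\ge1$ and assume that $\mathcal P(4\lambda)$ is not empty.\footnote{Under Assumption \ref{a:design} it suffices that $\lambda\le(1-\delta)K/16$. An extreme point of the intersection of the column space of $Z$ with $[-1/2,1/2]^N$ has at least $K$ coordinates equal to $\pm1/2$.}

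We call a sequence of possibly randomized estimators $T_N$ \emph{asymptotically unbiased} on $\mathcal P(\lambda_N)$ if
\[
\sup_{\mathcal P(\lambda_N)}|\E T_N-\beta|\to0
\quad\text{and}\quad
\lim_{\ell\to\infty}\limsup_{N\to\infty}\sup_{\mathcal P(\lambda_N)}\E\big[|T_N-\beta|\mathbf 1\{|T_N-\beta|>\ell\}\big]=0.
\]
The second condition excludes estimators that correct their mean by taking huge values with vanishing probability. It ensures that every limit distribution of $T_N-\beta$ also has mean zero.

\begin{theorem}\label{thm:lower}
Let Assumption \ref{a:design} hold.
\begin{itemize}
\item[(a)] There is a constant $C$, depending only on $\delta$, such that every estimator $T$ with $\sup_{\mathcal P(\lambda)}\E|T-\beta|\le\ell$ satisfies
\[
\sup_{\mathcal P(\lambda)}|\E T-\beta|\ge(\ell+1)^{-C}e^{-C\lambda}.
\]
\item[(b)] If $\liminf\lambda_N/\sqrt K=0$, no sequence of estimators is asymptotically unbiased on $\mathcal P(\lambda_N)$.
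\end{itemize}
\end{theorem}

Part (a) is a quantitative counterpart of the result of Hirano and Porter (2015). With a few weak instruments $\lambda$ is bounded, and the bias cannot vanish. With many weak instruments $\lambda$ is of order $\sqrt K$, and the lower bound tends to zero. Part (b) shows that $\lambda\to\infty$ is nevertheless not enough.

The proof of (a) moves $\Pi$ along a line through zero and uses the analyticity of $\E T$ on that line. The proof of (b) averages over the direction of $\Pi$, in the spirit of Theorem 1 of MS.

\section{A Nearly Unbiased Jackknife Estimator}\label{sec:est}

The construction starts from a Gaussian identity. From here on $z\sim\mathcal N(0,I_N)$, and $\E_z$ integrates over $z$ with the data held fixed.

\begin{lemma}\label{lem:identity}
For any measurable $\psi:\mathbb R^N\to\mathbb R$ of at most exponential growth,
\[
\E_z\big[J(z'Pz)(Pz)_i\,\psi(z)\big]=\int_0^1\E_z\big[(Pz)_i\,\psi(Mz+rPz)\big]dr .
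\]
Hence, for smooth $H$ whose gradient has at most exponential growth,
\begin{equation}\label{eq:identity}
\E_z\big[J(z'Pz)\,z'P\nabla H(z)\big]=\E_zH(z)-\E_zH(Mz).
\end{equation}
\end{lemma}

To see how this is used, consider for a moment the setting of Theorem 1 of MS. The first stage is linear and the reduced-form errors are i.i.d.\ normal, with $Var(v_i)=1$ and known covariance $\gamma$. Then $Y-\gamma X$ is independent of $X$ and has mean $(\beta-\gamma)\Pi$. Take $H(z)=\exp(\Pi'z-\Pi'\Pi/2)$, the density of $X$ relative to that of $z$. Since $M\Pi=0$, equation (\ref{eq:identity}) gives
\[
\E\big[\gamma+J(X'PX)\,X'P(Y-\gamma X)\big]=\beta+(\gamma-\beta)e^{-\Pi'\Pi/2}.
\]
For $K=2$ we have $J(q)=1/q$, and this is the classical expression for the mean of two-stage least squares.

This calculation relies on exact normality and on known variances. Step 1 of our procedure removes both requirements by creating a variable whose distribution is known up to $\Pi$. Relative to $\mathcal N(0,I_N)$, the vector $g$ has density $H_X$ given the data, where
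\[
H_x(z)=\prod_{i=1}^N\{1+x_i\sin(z_i/2)\}.
\]
Since $H_x$ is affine in each $x_i$, the unconditional density of $g$ is $H_\Pi$, whatever the distribution of the errors. We define
\begin{equation}\label{eq:est}
\widehat\beta=\sum_{i=1}^Nw_iY_i,\qquad
w_i=\frac12\,\E_z\Big[J(z'Pz)(Pz)_i\cos(z_i/2)\prod_{j\ne i}\{1+X_j\sin(z_j/2)\}\Big].
\end{equation}
If $|X_i|\le1$ for all $i$, then $\E[b\mid X,Y]=\widehat\beta$, because the denominator of $c_i$ cancels the $i$th factor of $H_X$. Formula (\ref{eq:est}) also makes sense for unbounded $X$.

The weight $w_i$ does not depend on observation $i$, so it is a leave-one-out instrument. A usual jackknife estimator would divide by $\sum_iw_iX_i$, and the randomness of that denominator creates bias. Here no division is needed, since (\ref{eq:identity}) gives
\begin{equation}\label{eq:norm}
\sum_iw_iX_i=1-B(X),\qquad B(x)=\E_zH_x(Mz),
\end{equation}
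and $B(X)$ turns out to be very small.

\subsection{Bias}

The next inequality is the main technical step. It holds for every projection matrix.

\begin{lemma}\label{lem:product}
For any $p\in[-1,1]^N$ and $s\in[0,1/2]$,
\[
0\le\E_z\prod_{i=1}^N\big\{1+p_i\sin\big(s(Mz)_i\big)\big\}\le\exp\Big\{-\frac{s^2}{7}\big(p'Ap-17\,p'Mp\big)\Big\}.
\]
\end{lemma}

If $p$ is a linear combination of the instruments, it is orthogonal to $Mz$. The linear term in the logarithm of the product then vanishes, and the quadratic term is negative. The proof controls the remaining terms without any loss in $N$ or $K$.

Write $\mu_*^2=\mu^2-17\,\Pi'M\Pi$. For a linear first stage $\mu_*^2=\mu^2$.

\begin{theorem}\label{thm:bias}
In model (\ref{eq:model}), suppose only that $|\Pi_i|\le1$ for all $i$. Then
\[
\E\widehat\beta=\beta\{1-B(\Pi)\},\qquad 0\le B(\Pi)\le e^{-\mu_*^2/28}.
\]
If $|X_i|\le1$ for all $i$, then also $\E\widehat\beta_R=\E\widehat\beta$ for every $R\ge1$.
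\end{theorem}

Theorem \ref{thm:bias} needs no balance condition and no moments beyond the first. With a linear first stage the bias is toward zero and is unrelated to the bias of OLS. Applying the estimator to $Y-\beta_0X$ and adding back $\beta_0$ gives bias $(\beta_0-\beta)B(\Pi)$, for any fixed $\beta_0$. We have not optimized the numerical constants.

\subsection{Absolute error and optimality}

A small bias is of little use if the estimator is very dispersed. We bound its absolute error in finite samples and along sequences of the following kind.

\begin{ass}\label{a:seq}
As $N\to\infty$, $\beta$ is bounded, $\Pi'M\Pi=o(\Pi'\Pi)$, $\mu^2\to\infty$ and $\liminf\mu^2/\sqrt K>0$.
\end{ass}

When $K\to\infty$, the condition on $\Pi'M\Pi$ is weaker than the bound $\Pi'M\Pi\le C\,\Pi'\Pi/K$ used by MS. Let $a_N=\mu^2/\sqrt{K+\mu^2}$, the rate of convergence of JIVE under strong identification. Under Assumption \ref{a:seq} it is bounded away from zero.

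\begin{theorem}\label{thm:risk}
(a) If Assumption \ref{a:bounded} holds and $\mu_*^2>0$, then
\[
\E|\widehat\beta-\beta|\le|\beta|e^{-\mu_*^2/28}+\frac{26\,\sigma}{\eta}\cdot\frac{\sqrt K+\|\Pi\|}{\mu_*^2}.
\]
(b) Under Assumptions \ref{a:design}--\ref{a:seq}, the sequences $a_N(\widehat\beta-\beta)$ and $a_N(\widehat\beta_R-\beta)$ are uniformly integrable, for any $R=R_N\ge1$.
\end{theorem}

Combining the three theorems answers the question posed in the Introduction.

\begin{corollary}\label{cor}
Let Assumption \ref{a:design} hold.
\begin{itemize}
\item[(a)] An asymptotically unbiased estimator on $\mathcal P(\lambda_N)$ exists if and only if $\lambda_N\to\infty$ and $\liminf\lambda_N/\sqrt K>0$. In that case $\widehat\beta$ is one.
\item[(b)] Fix $c_0>0$. There are constants $\ell_0$ and $C$, depending only on $c_0$ and $\delta$, such that for $\lambda\ge c_0\sqrt K$ and $\ell_0\le\ell\le\ell_0e^{\lambda}$,
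\[
e^{-C\lambda}\le\inf_T\sup_{\mathcal P(\lambda)}|\E T-\beta|\le e^{-\lambda/28}.
\]
The infimum is over estimators with $\sup_{\mathcal P(\lambda)}\E|T-\beta|\le\ell$, and $\widehat\beta$ satisfies the upper bound.
\end{itemize}
\end{corollary}

\section{Relation to JIVE and the Pre-test}\label{sec:limit}

The version of JIVE used by MS is $\widehat\beta_{JIVE}=Y'AX/X'AX$. Following their notation, let $Q_{Xe}=X'Ae/\sqrt K$ and $Q_{XX}=X'AX/\sqrt K$. Denote their variances by $\Psi$ and $\Upsilon$, their covariance by $\tau$ and their correlation by $\varrho$, and let $S=\mu^2/\sqrt{K\Upsilon}$. The MS pre-test statistic $\widetilde F$ is a feasible version of $Q_{XX}/\sqrt\Upsilon$. Let
\[
h(x)=\int_0^\infty e^{-\theta x-\theta^2/2}d\theta
\]
be the Mills ratio of the standard normal distribution.

\begin{theorem}\label{thm:limit}
Let Assumptions \ref{a:design}--\ref{a:seq} hold. Suppose that $\E e_i^4$ is bounded and that the eigenvalues of $Var((e_i,v_i)')$ are bounded away from zero.
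\begin{itemize}
\item[(a)] Suppose that $\mu^2/\sqrt K$ is bounded and that $(\Psi,\Upsilon,\varrho,S)$ converges to a limit, denoted by the same symbols. Then
\[
\Big(\widehat\beta-\beta,\ \widehat\beta_{JIVE}-\beta,\ \frac{Q_{XX}}{\sqrt\Upsilon}\Big)\Rightarrow
\Big(\sqrt{\tfrac{\Psi}{\Upsilon}}\big\{\varrho+(\xi-\varrho\nu)h(\nu)\big\},\ \sqrt{\tfrac{\Psi}{\Upsilon}}\,\frac\xi\nu,\ \nu\Big),
\]
where $(\xi,\nu)$ is normal with mean $(0,S)$, unit variances and correlation $\varrho$.
\item[(b)] If $\mu^2/\sqrt K\to\infty$, then $a_N(\widehat\beta-\widehat\beta_{JIVE})\to^p0$.
\item[(c)] If $R\to\infty$, then $a_N\E|\widehat\beta_R-\widehat\beta|\to0$, so (a) and (b) also hold for $\widehat\beta_R$.
\end{itemize}
\end{theorem}

The JIVE limit in (a) has no mean. The limit of $\widehat\beta-\beta$ has mean zero, because $\xi-\varrho\nu$ is independent of $\nu$ with mean $-\varrho S$, and $\E h(\nu)=1/S$. The last equality needs $S>0$, which is the sign restriction of Andrews and Armstrong (2017). Here it holds automatically, since $S$ is quadratic in the first stage.

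The expression in braces puts weight $\nu h(\nu)$ on $\xi/\nu$ and the remaining weight on $\varrho$. At the MS cut-off $\nu=4.14$ the weight on JIVE is about $0.95$, and it tends to one as $\nu$ grows. The correction therefore matters mostly in samples that fail the pre-test. For negative $\nu$ the function $h$ grows rapidly, and the limit has infinite variance. This is why Theorem \ref{thm:risk} concerns absolute error.

\section{Conclusion}\label{sec:concl}

Weak identification with many instruments rules out consistency but allows an exponentially small bias. A single estimator attains the optimal rate of bias without knowledge of first-stage signs or error distributions, and it agrees with JIVE when identification is strong. We have not determined the best constant in the exponent, or the best rate when the regressor has heavy tails. The paper is theoretical, and the numerical performance of the estimator in calibrated designs remains to be studied.

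\section*{References}

\noindent Andrews, I., and Armstrong, T.B. (2017). ``Unbiased Instrumental Variables Estimation under Known First-Stage Sign.'' \emph{Quantitative Economics} 8, 479--503.\\
Angrist, J.D., Imbens, G.W., and Krueger, A.B. (1999). ``Jackknife Instrumental Variables Estimation.'' \emph{Journal of Applied Econometrics} 14, 57--67.\\
Azzalini, A. (1985). ``A Class of Distributions Which Includes the Normal Ones.'' \emph{Scandinavian Journal of Statistics} 12, 171--178.\\
Ball, K. (1989). ``Volumes of Sections of Cubes and Related Problems.'' In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Mathematics 1376, 251--260.\\
Billingsley, P. (1999). \emph{Convergence of Probability Measures}, 2nd ed. Wiley.\\
Brascamp, H.J., and Lieb, E.H. (1976). ``Best Constants in Young's Inequality, Its Converse, and Its Generalization to More than Three Functions.'' \emph{Advances in Mathematics} 20, 151--173.\\
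Chao, J.C., and Swanson, N.R. (2007). ``Alternative Approximations of the Bias and MSE of the IV Estimator under Weak Identification with an Application to Bias Correction.'' \emph{Journal of Econometrics} 137, 515--555.\\
Chao, J.C., Swanson, N.R., Hausman, J.A., Newey, W.K., and Woutersen, T. (2012). ``Asymptotic Distribution of JIVE in a Heteroskedastic IV Regression with Many Instruments.'' \emph{Econometric Theory} 28, 42--86.\\
Harding, M., Hausman, J., and Palmer, C. (2015). ``Finite Sample Bias Corrected IV Estimation for Weak and Many Instruments.'' cemmap working paper CWP41/15.\\
Hausman, J.A., Newey, W.K., Woutersen, T., Chao, J.C., and Swanson, N.R. (2012). ``Instrumental Variable Estimation with Heteroskedasticity and Many Instruments.'' \emph{Quantitative Economics} 3, 211--255.\\
Hirano, K., and Porter, J.R. (2015). ``Location Properties of Point Estimators in Linear Instrumental Variables and Related Models.'' \emph{Econometric Reviews} 34, 720--733.\\
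Mikusheva, A., and Sun, L. (2022). ``Inference with Many Weak Instruments.'' \emph{Review of Economic Studies} 89, 2663--2686. arXiv:2004.12445.\\
Moka, S., Kroese, D.P., and Juneja, S. (2019). ``Unbiased Estimation of the Reciprocal Mean for Non-negative Random Variables.'' arXiv:1907.01843.\\
Ransford, T. (1995). \emph{Potential Theory in the Complex Plane}. Cambridge University Press.\\
Spiess, J. (2017). ``Bias Reduction in Instrumental Variable Estimation through First-Stage Shrinkage.'' arXiv:1708.06443.\\
Voinov, V.G., and Nikulin, M.S. (1993). \emph{Unbiased Estimators and Their Applications}, Vol.\ 1. Kluwer.\\
Yap, L. (2023). ``Valid Wald Inference with Many Weak Instruments.'' arXiv:2311.15932.\\
Yap, L. (2024). ``Inference with Many Weak Instruments and Heterogeneity.'' arXiv:2408.11193.

\section{Appendix with Proofs}

The letter $C$ denotes constants that depend only on the bounds in the assumptions in force. We often use $\|A\|\le1$, $\sum_jP_{ij}^2=P_{ii}$ and $\sum_iP_{ii}=K$.

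\paragraph{Proof of Theorem \ref{thm:lower}.}
Let $\beta=\pm1$, and let $\Pi$ lie in the column space of $Z$ with $|\Pi_i|\le1/2$. Let $\mathbb P_{\beta,\Pi}$ be the distribution under which all $X_i$ and $Y_i$ are independent, take values $\pm1$, and have means $\Pi_i$ and $\beta\Pi_i$. Then $e_i=Y_i-\beta X_i$ has mean zero and $|e_i|\le2$. So $\mathbb P_{\beta,\Pi}\in\mathcal P(\lambda)$ whenever $\Pi'A\Pi\ge\lambda$.

(a) Scaling down a first stage from $\mathcal P(4\lambda)$ gives $\Pi$ with $\Pi'A\Pi=\lambda$ and $|\Pi_i|\le1/4$. Then $\mathbb P_{\beta,r\Pi}\in\mathcal P(\lambda)$ for real $r$ with $1\le|r|\le2$. By Jensen's inequality we may take $T$ to be non-randomized. Its mean under $\mathbb P_{\beta,r\Pi}$ is the polynomial
\[
f_\beta(r)=4^{-N}\sum_{x,y\in\{\pm1\}^N}T(x,y)\prod_{k=1}^{2N}(1+rs_k),
\]
where the $s_k$ are the numbers $\Pi_ix_i$ and $\beta\Pi_iy_i$. We have $|s_k|\le1/4$ and $\Lambda:=\sum_ks_k^2=2\|\Pi\|^2\le2\lambda/(1-\delta)$.

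Let $r$ be complex with $|r|\le2$ and real part $a$. Since $1+as_k\ge1/2$,
\[
|1+rs_k|^2\le(1+as_k)^2+4s_k^2\le(1+as_k)^2e^{16s_k^2}.
\]
If $|a|\ge1$, then $\E|T|\le\ell+1$ under $\mathbb P_{\beta,a\Pi}$, and so $|f_\beta(r)|\le(\ell+1)e^{8\Lambda}$. If $|a|<1$, we use $e^s\le(1+s)e^{s^2}$ for $|s|\le1/4$ to get
\[
\prod_k(1+as_k)\le e^{\sum_ks_k}+e^{-\sum_ks_k}\le e^\Lambda\Big\{\prod_k(1+s_k)+\prod_k(1-s_k)\Big\}.
\]
In both cases $|f_\beta(r)|\le2(\ell+1)e^{9\Lambda}$.

Let $\varepsilon$ be the maximal bias of $T$ and set $f=1-(f_1-f_{-1})/2$. Then $f(0)=1$, $|f|\le\varepsilon$ on the segment $[1,2]$, and $|f|\le\bar f:=3(\ell+1)e^{9\Lambda}$ on the disc $|r|\le2$. Let $\vartheta\in(0,1)$ be the harmonic measure of the segment at $0$, in the disc with the segment removed. This is an absolute constant. The two-constants theorem (Ransford, 1995, Section 4.3), applied to the subharmonic function $\log|f|$, gives $|f(0)|\le\varepsilon^\vartheta\bar f^{\,1-\vartheta}$. Hence $\varepsilon\ge\bar f^{\,-(1-\vartheta)/\vartheta}$, which proves (a) because $\lambda\ge1$.

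(b) Pass to a subsequence with $\lambda_N/\sqrt K\to0$, along which $K\to\infty$. Put $\alpha^2=2\lambda_N/\{(1-\delta)K\}$, so that $K\alpha^4\to0$. Draw $\Pi=\alpha Pz$ conditionally on the event
\[
\mathcal E=\{z'Pz\ge K/2,\ \alpha\max_i|(Pz)_i|\le1/2\}.
\]
Chebyshev's inequality and a fourth-moment bound give $1-\mathbb P(\mathcal E)\le8/K+48K\alpha^4\to0$. On $\mathcal E$ we have $\Pi'A\Pi\ge(1-\delta)\|\Pi\|^2\ge\lambda_N$.

Consider the resulting mixture of the $\mathbb P_{\beta,\Pi}$ and its likelihood ratio against the uniform distribution on $\{\pm1\}^{2N}$. With tildes denoting independent copies, the second moment of this ratio is
\[
\E\prod_i(1+\Pi_i\widetilde\Pi_i)^2\le\frac{\E\exp(2\alpha^2z'P\widetilde z)}{\mathbb P(\mathcal E)^2}=\frac{(1-4\alpha^4)^{-K/2}}{\mathbb P(\mathcal E)^2}\to1 .
\]
So the total variation distance between the mixtures for $\beta=1$ and $\beta=-1$ tends to zero. For fixed $\ell$, the means of $T_N$ censored at $\pm(\ell+1)$ under the two mixtures then differ by $o(1)$. If $T_N$ were asymptotically unbiased, then for large $\ell$ these means would eventually be within $1/2$ of $1$ and of $-1$. This is a contradiction. $\Box$

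\paragraph{Proof of Lemma \ref{lem:identity}.}
For $0\le t<1$ define
\[
L_t(q)=(1-t)^{-K/2}\exp\Big\{-\frac{tq}{2(1-t)}\Big\}.
\]
Then $L_t(z'Pz)$ is the density of $\mathcal N(0,I-tP)$, the law of $Mz+\sqrt{1-t}\,Pz$, relative to $\mathcal N(0,I)$. Substituting $r=t/(1-t)$ in (\ref{eq:J}) gives
\begin{equation}\label{eq:mix}
J(q)=\int_0^1\frac{L_t(q)}{2(1-t)}dt .
\end{equation}
The left side of the first claim therefore equals
\[
\int_0^1\E_z\big[(Pz)_i\,\psi(Mz+\sqrt{1-t}\,Pz)\big]\frac{dt}{2\sqrt{1-t}}.
\]
The same calculation with absolute values justifies Fubini's theorem. Setting $r=\sqrt{1-t}$ proves the first claim. Now take $\psi=\partial_iH$ and sum over $i$. The integrand becomes $\frac{d}{dr}\E_zH(Mz+rPz)$, which gives (\ref{eq:identity}). $\Box$

\medskip
We use the following form of the Brascamp--Lieb inequality. It follows from the version for Lebesgue measure in Ball (1989) by multiplying each function by the normal density.

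\begin{lemma}\label{lem:BL}
(Brascamp and Lieb, 1976; Ball, 1989) Let $n_i$ be unit vectors in $\mathbb R^d$ and $m_i>0$, with $\sum_im_in_in_i'=I_d$. Let $\zeta\sim\mathcal N(0,I_d)$ and $z_0\sim\mathcal N(0,1)$. Then for non-negative measurable $\psi_i$,
\[
\E\prod_i\psi_i(n_i'\zeta)^{m_i}\le\prod_i\{\E\psi_i(z_0)\}^{m_i}.
\]
\end{lemma}

\paragraph{Proof of Lemma \ref{lem:product}.}
Let $k=5/4$, and for scalar $p\in[-1,1]$ let $f_p(y)=(1+p\sin y)e^{-py}$. We first show that for $m\in(0,1]$ and $y=s\sqrt m\,z_0$,
\begin{equation}\label{eq:onedim}
\E f_p(y)^{k/m}\le\exp(-kp^2s^2/7).
\end{equation}
For $|x|\le1$ we have $1+x\le\exp(x-0.3x^2)$. Thus $f_p(y)^{k/m}\le\exp\{-W-kp(y-\sin y)/m\}$, where $W=0.3kp^2\sin^2(y)/m$. Also $|y-\sin y|\le y^2/\pi$ for all real $y$. Put $a=k|p|s^2/\pi\le0.1$. Since $y$ is symmetric and $W\ge0$ is even in $y$,
\[
\E f_p(y)^{k/m}\le\E\big[e^{-W}\cosh(az_0^2)\big]\le1-\E W+\tfrac12\E W^2+\big\{\E\cosh(az_0^2)-1\big\}.
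\]
With $x=2s^2m\le1/2$, the three terms satisfy
\begin{align*}
\E W&=0.3kp^2s^2(1-e^{-x})/x\ge0.236\,kp^2s^2,\\
\tfrac12\E W^2&\le\tfrac32(0.3kp^2s^2)^2\le0.135\,k^2p^2s^4,\\
\E\cosh(az_0^2)-1&=\frac{(1-2a)^{-1/2}+(1+2a)^{-1/2}}2-1\le\frac{1.5a^2}{1-4a^2}\le0.16\,k^2p^2s^4 .
\end{align*}
Since $ks^2\le5/16$ and $0.236-0.295\cdot5/16>1/7$, inequality (\ref{eq:onedim}) follows.

Now let $p$ be a vector and $y=sMz$. Write $M=OO'$ with $O'O=I_{N-K}$, and write the $i$th row of $O$ as $\sqrt{M_{ii}}\,n_i'$ with $\|n_i\|=1$. Indices with $M_{ii}=0$ have $y_i=0$ and can be dropped. Then $\sum_iM_{ii}n_in_i'=I_{N-K}$ and $y_i=s\sqrt{M_{ii}}\,n_i'O'z$. Lemma \ref{lem:BL} with $m_i=M_{ii}$, together with (\ref{eq:onedim}), gives
\[
\E\prod_if_{p_i}(y_i)^k\le\exp\Big(-\frac{ks^2}7\sum_iM_{ii}p_i^2\Big).
\]
The product in the lemma is non-negative and equals $e^{p'y}\prod_if_{p_i}(y_i)$. By H\"older's inequality with exponents $5$ and $k$, its mean is at most
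\[
\exp\Big(\frac52s^2p'Mp-\frac{s^2}7\sum_iM_{ii}p_i^2\Big).
\]
Finally, $\sum_iM_{ii}p_i^2=p'Ap+p'Mp$. $\Box$

\paragraph{Proof of Theorem \ref{thm:bias}.}
By Lemma \ref{lem:identity}, $w_i$ is a polynomial with finite coefficients in $(X_j)_{j\ne i}$. It is affine in each variable, and so is $B$. By (\ref{eq:norm}),
\begin{equation}\label{eq:decomp}
\widehat\beta-\beta=\sum_iw_ie_i-\beta B(X).
\end{equation}
Independence across $i$ implies that all terms are integrable, that $\E w_ie_i=0$, and that $\E B(X)=B(\Pi)$. Lemma \ref{lem:product} with $s=1/2$ bounds $B(\Pi)$. The last claim follows from $\E[b\mid X,Y]=\widehat\beta$. $\Box$

\medskip
From now on Assumption \ref{a:bounded} holds and $\mu_*^2>0$. For one draw of $g$ write $q=g'Pg$, $L_t=L_t(q)$, $B_t=\E L_t$, and
\[
U=\sum_ic_ie_i(Pg)_i,\qquad V=\sum_ic_iX_i(Pg)_i,\qquad u=\nabla\log H_\Pi(g).
\]
Then $b=J(q)(U+\beta V)$ and $\sum_iw_ie_i=\E[J(q)U\mid X,Y]$. Also let $D_t=K-q/(1-t)+u'Pg$.

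\begin{lemma}\label{lem:tilt}
For $0\le t<1$:
\begin{itemize}
\item[(i)] $\E[U\mid g]=0$, $\E[U^2\mid g]\le\sigma^2q/(2\eta)$, $\E[V\mid g]=u'Pg$, $Var(V\mid g)\le q/(2\eta)$ and $\|u\|\le\|\Pi\|/\sqrt{2\eta}$.
\item[(ii)] $B_t\le e^{-t\mu_*^2/36}$ and $\E L_t^2\le(1-t^2)^{-K/2}$.
\item[(iii)] $\E[qL_t]\le(1-t)B_t\big(\sqrt K+\|\Pi\|/\sqrt{2\eta}\big)^2$.
\item[(iv)] If $t\le1/2$, then $\E[D_t^2L_t]\le CB_t(K+\|\Pi\|^2)$.
\end{itemize}
\end{lemma}

\paragraph{Proof of Lemma \ref{lem:tilt}.}
(i) The triples $(e_i,X_i,g_i)$ are independent. Given $g$, the pairs $(e_i,X_i)$ remain independent, and the law of each is reweighted by $\{1+X_i\sin(g_i/2)\}/\{1+\Pi_i\sin(g_i/2)\}$. The numerator cancels the denominator of $c_i$. Hence $\E[c_ie_i\mid g]=0$ and $\E[c_iX_i\mid g]=u_i$. For $|x|\le1$ we have $\cos^2y\le2(1+x\sin y)$. This gives $\E[c_i^2e_i^2\mid g]\le\sigma^2/(2\eta)$, $\E[c_i^2X_i^2\mid g]\le1/(2\eta)$ and $u_i^2\le\Pi_i^2/(2\eta)$, and (i) follows.

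(ii) Since $g$ has density $H_\Pi$, $B_t$ is the mean of $H_\Pi$ under $\mathcal N(0,I-tP)$. This is the law of $\sqrt t\,Mz+\sqrt{1-t}\,\widetilde z$, with $\widetilde z$ an independent copy of $z$. Integrating over $\widetilde z$ one coordinate at a time,
\[
B_t=\E_z\prod_i\Big\{1+e^{-(1-t)/8}\,\Pi_i\sin\big(\tfrac12\sqrt t\,(Mz)_i\big)\Big\}.
\]
Lemma \ref{lem:product} and $28e^{1/4}<36$ give the first bound. The second follows from it and from the identity $L_t^2=(1-t^2)^{-K/2}L_{2t/(1+t)}$.

(iii) Let $\E_t[\cdot]=\E[\,\cdot\,L_t]/B_t$. Under $\E_t$ the vector $g$ has Lebesgue density proportional to $e^{-\Theta}$, where
\[
\Theta(g)=\frac{g'Mg}2+\frac{g'Pg}{2(1-t)}-\log H_\Pi(g).
\]
We have $D_t=K-g'P\nabla\Theta$, so the divergence of the vector field $Pg\,e^{-\Theta}$ is $D_te^{-\Theta}$. All derivatives of $\log H_\Pi$ are bounded. Integration by parts gives, for $f=1$ and $f=D_t$,
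\begin{equation}\label{eq:ibp}
\E_t[D_tf]=-\E_t[g'P\nabla f].
\end{equation}
Put $x=\E_tq/(1-t)$. The case $f=1$ yields $x=K+\E_t[u'Pg]\le K+\sqrt x\,\|\Pi\|/\sqrt{2\eta}$, which implies (iii).

(iv) For $t\le1/2$ we have $\|\nabla^2\Theta\|\le C$, since the Hessian of $\log H_\Pi$ is diagonal with bounded entries. The case $f=D_t$ of (\ref{eq:ibp}) yields
\[
\E_tD_t^2=\E_t[g'P\nabla\Theta]+\E_t[g'P\,\nabla^2\Theta\,Pg]\le K+C\,\E_tq .
\]
Now apply (iii). $\Box$

\paragraph{Proof of Theorem \ref{thm:risk}.}
(a) Since $|X_i|\le1$, we have $B(X)\ge0$, so $\E|B(X)|=B(\Pi)$. By (\ref{eq:decomp}) and Jensen's inequality it remains to bound $\E|J(q)U|$. Lemma \ref{lem:tilt}(iii) and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:sqrtq}
\E[\sqrt q\,L_t]\le\sqrt{1-t}\,B_t\,(\sqrt K+\|\Pi\|)/\sqrt\eta .
\end{equation}
By (\ref{eq:mix}) and Lemma \ref{lem:tilt}(i),
\[
\E|J(q)U|\le\frac{\sigma(\sqrt K+\|\Pi\|)}{\sqrt2\,\eta}\int_0^1\frac{B_t\,dt}{2\sqrt{1-t}}.
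\]
Substitute $t=1-r^2\ge1-r$ and use Lemma \ref{lem:tilt}(ii). The integral is at most $36/\mu_*^2$, and $36/\sqrt2<26$.

(b) Averages and conditional expectations preserve uniform integrability, so it suffices to treat $a_N(b-\beta)$. Let $d=\sqrt{K+\mu^2}$. By (\ref{eq:mu}) and the assumptions, for large $N$ we have $\mu_*^2\ge\mu^2/2$, $\|\Pi\|^2\le C\mu^2$ and $d\le C\mu^2$. Note that $L_0=1$ and
\[
\frac{\partial L_t}{\partial t}=\frac{L_t}{2(1-t)}\Big(K-\frac q{1-t}\Big).
\]
With (\ref{eq:mix}) this gives
\[
b-\beta=\int_0^{1/2}\frac{L_tW_t}{2(1-t)}dt+\Delta,\qquad
\Delta=\int_{1/2}^1\frac{L_t(U+\beta V)}{2(1-t)}dt-\beta L_{1/2},
\]
where $W_t=U+\beta(V-u'Pg)+\beta D_t$. Lemma \ref{lem:tilt}(i) gives $\E[\,|U+\beta V|\mid g]\le Cd\sqrt q$. By (\ref{eq:sqrtq}), $\E|\Delta|\le Cd^2e^{-\mu^2/144}$, and so $a_N\E|\Delta|\to0$.

The first integral times $a_N$ equals $\int_0^{\mu^2/2}I_\theta\,d\theta$, where $I_\theta=L_tW_t/\{2(1-t)d\}$ at $t=\theta/\mu^2$. Lemma \ref{lem:tilt} gives $\E[W_t^2L_t]\le Cd^2B_t$ for $t\le1/2$. By the Cauchy--Schwarz and H\"older inequalities,
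\[
\E|I_\theta|\le CB_t\le Ce^{-\theta/72},\qquad
\E|I_\theta|^{4/3}\le\Big(\frac{\E[W_t^2L_t]}{d^2}\Big)^{2/3}(\E L_t^2)^{1/3}\le C\Big(1-\frac{\theta^2}{\mu^4}\Big)^{-K/6}.
\]
Fix $\theta_0$. Since $K/\mu^4$ is bounded, the integral over $\theta\le\theta_0$ is bounded in $L^{4/3}$. The integral over $\theta>\theta_0$ has $L^1$ norm at most $Ce^{-\theta_0/72}$. As $\theta_0$ is arbitrary, uniform integrability follows. $\Box$

\paragraph{Proof of Corollary \ref{cor}.}
(a) An asymptotically unbiased sequence has bounded maximal absolute error for large $N$, so necessity follows from Theorem \ref{thm:lower}. Conversely, under the two conditions every sequence of distributions from $\mathcal P(\lambda_N)$ satisfies Assumption \ref{a:seq}. Theorems \ref{thm:bias} and \ref{thm:risk}(b) apply along each such sequence, and $a_N$ is bounded away from zero. This gives both requirements uniformly.

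(b) By Theorem \ref{thm:risk}(a), the absolute error of $\widehat\beta$ on $\mathcal P(\lambda)$ is at most $\ell_0=1+104\{c_0^{-1}+(1-\delta)^{-1/2}\}$. The two bounds now follow from Theorems \ref{thm:bias} and \ref{thm:lower}(a). $\Box$

\medskip
The last lemma is a standard central limit theorem for quadratic forms, close to Lemma A2 of Chao et al.\ (2012). We include a proof because we need vector arguments and fewer moments.

\begin{lemma}\label{lem:clt}
Let $\omega_i$ be independent mean-zero vectors of fixed dimension with $\E\|\omega_i\|^{5/2}\le C$. For a fixed matrix $\Gamma$ and vector $a$, let
\[
T=K^{-1/2}\Big(\sum_i\sum_{j\ne i}P_{ij}\omega_i'\Gamma\omega_j+\sum_iP_{ii}a'\omega_i\Big).
\]
If $K\to\infty$ and $Var(T)\to v$, then $T\Rightarrow\mathcal N(0,v)$.
\end{lemma}

\paragraph{Proof of Lemma \ref{lem:clt}.}
Replace the $\omega_i$ one at a time by normal vectors with the same covariances. This leaves $Var(T)$ unchanged. At each step $T$ is affine in $\omega_i$, with a slope that is independent of $\omega_i$. By the Marcinkiewicz--Zygmund inequality the slope has $L^{5/2}$ norm at most $C(P_{ii}/K)^{1/2}$. A second-order Taylor expansion, with remainder bounded by the $5/2$ power, shows that $\E e^{\mathrm isT}$ changes in total by at most $C|s|^{5/2}\sum_i(P_{ii}/K)^{5/4}\le C|s|^{5/2}K^{-1/4}$.

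In the normal case, diagonalization gives $T=\sum_l\{\lambda_l(\zeta_l^2-1)+\alpha_l\zeta_l\}$ with independent standard normal $\zeta_l$ and $\max_l|\lambda_l|\le C\|A\|/\sqrt K\to0$. The logarithm of its characteristic function is then $-\frac12s^2\sum_l(2\lambda_l^2+\alpha_l^2)\{1+o(1)\}\to-s^2v/2$. $\Box$

\paragraph{Proof of Theorem \ref{thm:limit}.}
We begin with (c). Let $x_1,\dots,x_R$ be i.i.d.\ given the data, with average $\bar x$. Truncation at level $\ell$ gives
\begin{equation}\label{eq:lln}
\E\big|\bar x-\E[x_1\mid X,Y]\big|\le\frac\ell{\sqrt R}+2\,\E\big[|x_1|\mathbf 1\{|x_1|>\ell\}\big].
\end{equation}
Taking $x_1=a_N(b-\beta)$ and using Theorem \ref{thm:risk}(b) proves (c).

For (a) and (b), we have $a_N\E|\beta B(X)|\to0$, so by (\ref{eq:decomp}) we may replace $\widehat\beta-\beta$ by $\E[J(q)U\mid X,Y]$. The sequence $a_NJ(q)U$ is uniformly integrable, by Theorem \ref{thm:risk}(b) with $\beta=0$ and $R=1$. Let $\kappa=e^{-1/8}/2$. Given the data, the variables $c_i$, $g_i$, $c_ig_i$ and $g_i^2$ have means $\kappa$, $\kappa X_i$, $0$ and $1$. Therefore
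\begin{equation}\label{eq:condmeans}
\E[U\mid X,Y]=\kappa^2X'Ae,\qquad\E[q-K\mid X,Y]=\kappa^2X'AX.
\end{equation}
With $\bar g=g-\kappa\Pi$,
\begin{equation}\label{eq:q}
q-K=\kappa^2\mu^2+\Big\{\bar g'A\bar g+\sum_iP_{ii}(g_i^2-1)\Big\}+2\kappa\Pi'A\bar g .
\end{equation}
Here $g_i^2\sim\chi^2_1$ and $Var(g_i)=1-\kappa^2\Pi_i^2$. So the term in braces has variance $2K+O(\|\Pi\|^2)$, and the last term has variance $O(\|\Pi\|^2)$. Lemma \ref{lem:tilt}(i) gives $Cov(U,q)=0$ and $\E U^2\le Cd^2$, where again $d^2=K+\mu^2$.

(b) Here $d/\mu^2\to0$, so $(q-K)/\mu^2\to^p\kappa^2$ by (\ref{eq:q}). From (\ref{eq:J}),
\[
\mu^2J(q)=\frac12\int_0^\infty(1+r/\mu^2)^{K/2-1}e^{-rq/(2\mu^2)}dr .
\]
The integrand is at most $\exp\{-r(q-K)/(2\mu^2)\}$. Since $K/\mu^4\to0$, it converges to $e^{-r\kappa^2/2}$ whenever $(q-K)/\mu^2\to\kappa^2$. By dominated convergence $\mu^2J(q)\to^p\kappa^{-2}$. Thus $a_NJ(q)U-U/(\kappa^2d)$ tends to zero in probability, and by uniform integrability in $L^1$. Taking conditional expectations and using (\ref{eq:condmeans}),
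\[
a_N(\widehat\beta-\beta)=X'Ae/d+o_p(1).
\]
The variances of $X'Ae$ and $X'AX$ are $O(d^2)$. Hence $X'AX/\mu^2\to^p1$, and $a_N(\widehat\beta_{JIVE}-\beta)$ has the same expansion.

(a) Now $K\to\infty$, $\|\Pi\|^2/K\to0$, and $a_N$ is bounded above and away from zero. The eigenvalue condition and $\sum_i\sum_{j\ne i}P_{ij}^2\ge(1-\delta)K$ keep $\Psi$ and $\Upsilon$ away from zero. Take a fixed number $R$ of draws, indexed by $l$, and write
\[
(\bar U^l,G^l):=\frac{(U^l,\ q^l-K)}{\sqrt K}=\kappa^2(Q_{Xe},Q_{XX})+(\zeta_1^l,\zeta_2^l).
\]
By (\ref{eq:condmeans}), the vectors $\zeta^l$ are i.i.d.\ with mean zero given the data. They are therefore uncorrelated with each other and with $(Q_{Xe},Q_{XX})$. Since $Var(G^l)\to2$ and $Cov(\bar U^l,G^l)=0$,
\[
Var(\zeta_2^l)\to2-\kappa^4\Upsilon,\qquad Cov(\zeta_1^l,\zeta_2^l)\to-\kappa^4\tau .
\]
We pass to a subsequence along which the bounded sequence $Var(\zeta_1^l)$ converges. The final limit will not depend on this subsequence.

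Let $\omega_i$ collect $e_i$, $v_i$ and, for each draw, $c_ie_i$, $\bar g_i$, $c_ie_ig_i$ and $g_i^2-1$. These vectors are independent and have mean zero. Their $5/2$ moments are bounded, because $\cos^2y\le2(1+x\sin y)$ implies
\[
\E\big[|c_i|^{5/2}(1+|g_i|)^{5/2}\mid X,Y\big]\le C\,\E\big[(1+|z_0|)^{5/2}|\cos(z_0/2)|^{-1/2}\big]<\infty .
\]
Any centered linear combination of $Q_{Xe}$, $Q_{XX}$ and the $(\bar U^l,G^l)$ has the form in Lemma \ref{lem:clt}, up to terms with variance $O(\|\Pi\|^2/K)\to0$. By the Cram\'er--Wold device these variables are jointly asymptotically normal. In the limit, $(Q_{Xe},Q_{XX})$ becomes $Q=(Q_1,Q_2)=(\sqrt\Psi\,\xi,\sqrt\Upsilon\,\nu)$, and the $\zeta^l$ are i.i.d.\ normal and independent of $Q$.

Next, uniformly for $G$ in compact sets,
\[
\sqrt K\,J(K+\sqrt KG)=\frac12\int_0^\infty\Big(1+\frac r{\sqrt K}\Big)^{K/2-1}e^{-r\sqrt K/2-rG/2}dr\to J_\infty(G):=\frac12\int_0^\infty e^{-rG/2-r^2/4}dr .
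\]
Domination follows from $\log(1+x)-x\le-x^2/\{2(1+x)\}$ for $x\ge0$. So the average of $J(q^l)U^l$ over the $R$ draws converges in distribution, jointly with $(Q_{Xe},Q_{XX})$, to the average of the limit variables $\bar U^lJ_\infty(G^l)$. These are integrable by Fatou's lemma. As $R\to\infty$ their average converges to $\E[\bar U^1J_\infty(G^1)\mid Q]$. By (\ref{eq:lln}), the average of $J(q^l)U^l$ approaches $\E[J(q)U\mid X,Y]$ in $L^1$ as $R\to\infty$, uniformly in $N$. We may therefore interchange the limits in $N$ and $R$ (Billingsley, 1999, Theorem 3.2). Jointly with $(Q_{Xe},Q_{XX})$,
\[
\widehat\beta-\beta\Rightarrow\E[\bar U^1J_\infty(G^1)\mid Q].
\]

It remains to integrate over the normal vector $\zeta^1$. This gives
\begin{align*}
\E[\bar U^1J_\infty(G^1)\mid Q]
&=\frac12\int_0^\infty\Big(\kappa^2Q_1+\frac r2\kappa^4\tau\Big)\exp\Big\{-\frac r2\kappa^2Q_2+\frac{r^2}8(2-\kappa^4\Upsilon)-\frac{r^2}4\Big\}dr\\
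&=\sqrt{\frac\Psi\Upsilon}\int_0^\infty(\xi+\varrho\theta)e^{-\theta\nu-\theta^2/2}d\theta
=\sqrt{\frac\Psi\Upsilon}\,\big\{\varrho+(\xi-\varrho\nu)h(\nu)\big\},
\end{align*}
where we set $\theta=r\kappa^2\sqrt\Upsilon/2$ and used $\int_0^\infty(\nu+\theta)e^{-\theta\nu-\theta^2/2}d\theta=1$. Since $\widehat\beta_{JIVE}-\beta=Q_{Xe}/Q_{XX}$, the continuous mapping theorem completes the proof. $\Box$

\end{document}
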